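# Parameterised Complexity of Consistent Query Answering: A Dichotomy for Self-Join-Free Queries with Simple Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of Boolean self-join-free conjunctive queries admit tractable consistent query answering when the query is part of the input. We assume simple primary keys, that is, keys consisting of one attribute or of all attributes. The classification rests on a new measure, the *conflict star size*. If this measure is bounded on a class and no query in the class has a strong attack cycle, then consistent query answering is polynomial-time Turing equivalent to evaluating the same queries on consistent databases. For every other recursively enumerable class, it is coW[1]-hard parameterised by query size. Under the Exponential Time Hypothesis, a recursively enumerable class is therefore fixed-parameter tractable exactly when it has no strong cycles, bounded conflict star size, and closure hypergraphs of bounded submodular width.

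## 1 Introduction

Primary keys are easily violated, for example when two sources report different values for one identifier. The framework of Arenas, Bertossi and Chomicki [2] keeps the conflicting data and considers every *repair*, obtained by retaining one fact for each key value. *Consistent query answering* (CQA) asks whether a Boolean query holds in all repairs.

For a fixed self-join-free conjunctive query, the complexity of this problem is known. Koutris and Suciu [15] proved a dichotomy between P and coNP-completeness for *simple* keys, which consist of one attribute or of all attributes. This setting includes all schemas of arity two. Koutris and Wijsen [16, 17] treated arbitrary primary keys through the attack graph [21]: the hard queries are those with a strong attack cycle. These results regard the query as a constant. For instance, the fixpoint algorithm of Figueira et al. [8] covers all the tractable queries, but has the number of atoms in its exponent.

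For ordinary query evaluation, the dependence on the query is understood much better. Grohe [11] characterised the tractable query classes of bounded arity through treewidth. Marx [19] showed that, under the Exponential Time Hypothesis (ETH), the fixed-parameter tractable classes of hypergraphs are those of bounded submodular width. To our knowledge, no corresponding classification has been available for CQA.

Hankala, Hannula, Mahmood and Meier [13] obtained fixed-parameter algorithms for CQA from the treewidth of graphs on the facts, such as the solution-conflict hypergraph. Their parameters restrict the database. Restricting only the query, Fan et al. [7] gave a linear-time algorithm for acyclic queries with a pair-pruning join tree.

The closest work is by Hannula [14]. He proves polynomial combined complexity for queries with unary keys, acyclic attack graphs and bounded *closure generator size*, the number of variables needed to determine all others. Among his open questions are whether bounded closure treewidth suffices, and what happens beyond acyclic attack graphs.

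**Our Contributions.** We classify all recursively enumerable classes of Boolean self-join-free conjunctive queries with simple keys. Both the arity and the attack graph are unrestricted. To this end we introduce the *conflict star size* $\mathrm{css}(q)$, which is computable in polynomial time by linear programming.

1. If $q$ has no strong cycle, then CQA on a database with $N$ facts can be solved in time $N^{\mathrm{css}(q)}$ times a fixed polynomial in the input size, given an oracle that evaluates $q$ on consistent databases (Theorem 5.12).
2. Unbounded conflict star size implies coW[1]-hardness. Under the Strong Exponential Time Hypothesis (SETH), no fixed query with $\mathrm{css}(q)>1$ admits an exponent below $\mathrm{css}(q)$ (Theorem 4.4).
3. Hence CQA for a class is either equivalent to evaluation on consistent databases or coW[1]-hard (Theorem 6.1). Under ETH, this gives an exact structural criterion for fixed-parameter tractability (Theorem 6.3).

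Table 1 summarises the classification. It also answers the two questions above. Bounded closure treewidth does not suffice unless P = NP (Proposition 3.1), and the main theorem of [14] extends to all unary-key queries without strong cycles (Corollary 6.5).

| Strong cycles | Conflict star size | Closure hypergraphs | Complexity of CQA |
|---|---|---|---|
| some | any | any | para-coNP-hard [16] |
| none | unbounded | any | coW[1]-hard (Thm. 4.4) |
| none | bounded | unbounded submodular width | not FPT under ETH (Thm. 6.3) |
| none | bounded | bounded submodular width | FPT (Thm. 6.3) |
| none | bounded | bounded fractional hypertree width | P (Cor. 6.4) |

*Table 1. Results for recursively enumerable classes of self-join-free queries with simple keys. The parameter is the query size.*

Several ingredients come from earlier work. Purification, the removal of long cycles, and repairs that isolate one solution appear in [15]; see also the garbage sets of [17]. Our exchange lemma adapts the argument for unattacked atoms in [16, 21]. The new measure is modelled on the quantified star size of Durand and Mengel [6]. The main new step is a cleaning procedure, polynomial in both query and database, after which all solutions obey every dependency that survives the removal of any one atom.

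## 2 Preliminaries

### 2.1 Databases and queries

A *query* $q$ is a non-empty finite set of atoms with distinct relation names, read as an existentially closed conjunction. Each relation has a primary key. We write $\mathrm{vars}(F)$ for the variables of an atom $F$, $\mathrm{key}(F)$ for those in key positions, and $V$ for $\mathrm{vars}(q)$. A set of variables *meets* $F$ if it intersects $\mathrm{vars}(F)$.

An atom is *plain* if $\mathrm{key}(F)=\mathrm{vars}(F)$, and *keyed* otherwise. **Throughout, queries have simple keys:** every keyed atom satisfies $|\mathrm{key}(F)|\le 1$. Constants are allowed, so $\mathrm{key}(F)$ may be empty.

A *block* of a database $\mathbf{db}$ is a maximal set of facts with the same relation name and key value. A *repair* selects one fact from each block. A database is *consistent* if its blocks are singletons, and *certain* if all its repairs satisfy $q$. Deleting a block that contains a fact not matching its atom does not affect certainty. We therefore view an *$F$-fact* as an assignment on $\mathrm{vars}(F)$, tagged with $F$.

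For $p\subseteq q$, a *$p$-solution* in a set $d$ of facts is an assignment $\theta$ on $\mathrm{vars}(p)$ with $\theta(F)\in d$ for all $F\in p$. A *solution* is a $q$-solution. Agreement between assignments always refers to their common domain.

For a class $\mathcal Q$ of queries, we study the following problem.

> **Problem:** $\mathrm{CQA}(\mathcal Q)$
>
> **Input:** A query $q\in\mathcal Q$ and a database $\mathbf{db}$.
>
> **Question:** Is $\mathbf{db}$ certain for $q$?

Its restriction to consistent databases is denoted $\mathrm{Eval}(\mathcal Q)$.

### 2.2 Parameterised complexity

We follow [9] and write $\|\cdot\|$ for encoding length. Our parameter is $\|q\|$, so FPT means solvability in time $f(\|q\|)\cdot\|\mathbf{db}\|^{O(1)}$ for a computable $f$.

ETH states that 3SAT on $n$ variables has no $2^{o(n)}$-time algorithm. It implies $\mathrm{FPT}\ne\mathrm{W}[1]$. SETH implies that for no $\delta>0$ can DNF tautology be decided in time $2^{(1-\delta)n}$ times a polynomial.

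### 2.3 Graphs, attacks and hypergraphs

The *Gaifman graph* $\mathcal G$ on $V$ joins variables that share an atom. Connectedness refers to $\mathcal G$, and $\partial K$ denotes the set of neighbours of $K\subseteq V$ outside $K$.

The *key graph* has an arc $x\to y$, labelled $F$, whenever $\mathrm{key}(F)=\{x\}$ and $y\in\mathrm{vars}(F)\setminus\{x\}$. Paths of variables are directed paths in this graph.

The *closure* $\mathrm{cl}_p(X)$ is the least $Y\supseteq X$ such that $\mathrm{key}(F)\subseteq Y$ implies $\mathrm{vars}(F)\subseteq Y$ for all $F\in p$. We omit the subscript when $p=q$. Two solutions whose $p$-facts lie in one consistent set, and which agree on $X$, agree on $\mathrm{cl}_p(X)$.

Let $F^+=\mathrm{cl}_{q\setminus\{F\}}(\mathrm{key}(F))$. Let $A(F)$ be the component of $\mathcal G-F^+$ containing $\mathrm{vars}(F)\setminus F^+$, or $\emptyset$ if the latter set is empty. The atom $F$ *attacks* $G\neq F$ if $A(F)$ meets $G$. The attack is *strong* if $\mathrm{key}(G)\not\subseteq\mathrm{cl}(\mathrm{key}(F))$. A *strong cycle* is a cycle of attacks containing a strong one.

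**Proposition 2.1 ([16]).** *If $q$ has a strong cycle, then $\mathrm{CQA}(\{q\})$ is coNP-complete.*

For a class $\mathcal H$ of hypergraphs, an instance of $\mathrm{CSP}(\mathcal H)$ consists of some $H\in\mathcal H$ and an explicitly listed relation on each edge. It asks for an assignment satisfying all the relations, and the parameter is $\|H\|$. We use width measures only through the next statement.

**Proposition 2.2 ([12, 18, 19]).** *$\mathrm{CSP}(\mathcal H)$ is in P if $\mathcal H$ has bounded fractional hypertree width, and in FPT if it has bounded submodular width. If $\mathcal H$ is recursively enumerable and has unbounded submodular width, then $\mathrm{CSP}(\mathcal H)$ is not in FPT unless ETH fails.*

**Proposition 2.3 ([3, 12]).** *Let $\Theta$ be a set of assignments on $Y$ with at most $N$ restrictions to each of $Y_1,\dots,Y_m\subseteq Y$. If $w_i\ge0$ and $\sum_{i:y\in Y_i}w_i\ge1$ for all $y\in Y$, then $|\Theta|\le N^{\sum_i w_i}$.*

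**Proposition 2.4 ([5, Theorem 1.1]).** *Given a digraph and vertices $s,t$, one can in polynomial time find a simple $s$–$t$ path that is not a shortest one, or report that none exists.*

## 3 Warm-up: Stars

We begin by showing that small width and an acyclic attack graph do not guarantee tractability.

**Proposition 3.1.** *There is a class $\mathcal Q$ of queries with unary keys, acyclic attack graphs and treewidth two such that $\mathrm{CQA}(\mathcal Q)$ is coNP-hard.*

*Proof.* With keys underlined, let
$$q_k=\{R_i(\underline{x},y_i),\ S_i(\underline{t_i},y_i,z),\ S'_i(\underline{t_i},y_i,z)\mid 1\le i\le k\}.$$
The bags $\{x,y_i,z\}$ and $\{t_i,y_i,z\}$ give treewidth two. Only the atoms $R_i$ attack anything, and they do not attack each other.

Consider a DNF with $k$ variables. Put $(*,0)$ and $(*,1)$ into each $R_i$. Put $((b,\tau),b,\tau)$ into $S_i$ and $S'_i$ whenever setting the $i$th variable to $b$ does not falsify the term $\tau$. Repairs correspond to truth assignments, and a repair satisfies $q_k$ exactly when its assignment satisfies some term. Thus the database is certain if and only if the DNF is a tautology. ∎

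The closure treewidth of [14] is at most the treewidth plus one, so it is bounded on this class.

## 4 Conflict Star Size

In the queries $q_k$, a repair makes $k$ independent choices, and the value of $z$ must respond to all of them. We now measure how many such choices a query allows.

**Definition 4.1 (Conflict star size).** The *robust closure* of $X\subseteq V$ is
$$\mathrm{rcl}(X)=\bigcap_{E\in q}\mathrm{cl}_{q\setminus\{E\}}(X).$$
A *pocket* is a pair $(X,K)$, where $|X|\le1$ and $K$ is a component of $\mathcal G-\mathrm{cl}(X)$. Its *weight* is the minimum of $\sum_{G\in q}w(G)$ over all $w\colon q\to\mathbb R_{\ge0}$ such that
$$\sum_{G\,:\,v\in\mathrm{rcl}(X\cup\mathrm{vars}(G))}w(G)\ge1\qquad\text{for all }v\in\partial K\setminus\mathrm{rcl}(X).$$
The *conflict star size* $\mathrm{css}(q)$ is the largest weight of a pocket, or $0$ if there is none.

**Example 4.2.** Consider the atoms $R_i(\underline c,y_i)$ and $S_i(\underline{z,y_i})$ for $1\le i\le k$, where $c$ is a constant. In the pocket $(\emptyset,\{z\})$, each atom covers only one $y_i$, and the conflict star size is $k$.

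Now make $z$ the key of every $S_i$. Each $y_i$ can then be derived from $z$ through either $R_i$ or $S_i$, so $\mathrm{rcl}(\{z\})=V$. The conflict star size drops to $1$, although the hypergraph is unchanged. ◀

The next reduction uses the split-and-list method (see [20]), with the sizes of the parts chosen by linear programming duality, as in [3].

**Lemma 4.3.** *Let $s=\mathrm{css}(q)>0$. Given a DNF $\varphi$ with $n$ variables and $m\geq1$ terms, one can construct in time $2^{n/s+|V|}(\|q\|+n+m)^{O(1)}$ a database that is certain if and only if $\varphi$ is a tautology.*

*Proof.* Take a pocket $(X,K)$ of weight $s$, and put $S=\partial K\setminus\mathrm{rcl}(X)\subseteq\mathrm{cl}(X)$. By duality, there are weights $\lambda(v)\ge0$ on $S$ that sum to $s$ and give each set $S\cap\mathrm{rcl}(X\cup\mathrm{vars}(G))$ weight at most $1$.

List the keyed atoms with keys in $\mathrm{cl}(X)$ as $F_1,\dots,F_h$, so that each key variable lies in $X$ or in an earlier atom. None of these atoms meets $K$. Moreover, every atom meeting $K$ has a key variable in $K$.

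For $v\in S$, let $F_v$ be the last atom $E$ of the list with $v\notin\mathrm{cl}_{q\setminus\{E\}}(X)$. Some atom has this property, and all atoms with it are in the list. Let $Z_v$ be the connected set of variables that reach $v$ without using an arc of $F_v$. Then $Z_v$ is disjoint from $\mathrm{cl}_{q\setminus\{F_v\}}(X)$. We need two properties of $Z_v$.

(a) *If $G\ne F_v$ meets $Z_v$, then so does $\mathrm{key}(G)$.* This is clear for plain atoms and unary keys. An atom $G\neq F_v$ with empty key lies within $\mathrm{cl}_{q\setminus\{F_v\}}(X)$, so it does not meet $Z_v$. The first listed atom that meets $Z_v$ has its key outside $Z_v$, and is therefore $F_v$.

(b) *If $y\in Z_v$, then $v\in\mathrm{rcl}(X\cup\{y\})$.* Suppose $v\notin\mathrm{cl}_{q\setminus\{E\}}(X)$. Then $E$ equals or precedes $F_v$, so $\mathrm{key}(E)$ is disjoint from $Z_v$. A path from $y$ to $v$ inside $Z_v$ thus avoids $E$.

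Partition the variables of $\varphi$ into sets $P_v$, for $v\in S$, with $|P_v|\le\lceil n\lambda(v)/s\rceil$. For a truth assignment $a$ and a term $\tau$, let $\theta_{a,\tau}(y)$ be the tuple listing $a|_{P_v}$ for all $v$ with $y\in Z_v$, and also $\tau$ if $y\in K$.

The database contains all facts $\theta_{a,\tau}(G)$, with one exception. If $G$ meets $K$, we omit the fact whenever $a|_{P_v}$ falsifies a literal of $\tau$ for some $v$ such that $Z_v$ meets $G$. By (b), each atom has at most $m2^{n/s+|V|}$ facts, and these can be listed within the stated time.

By (a), only the atoms $F_v$ can have blocks with several facts. A block of $F_i$ is determined by parts $a|_{P_v}$ for which $F_v$ precedes $F_i$. It contains one fact for each choice of the parts with $F_v=F_i$. Going through the list, we see that each repair $r$ has exactly one assignment $a_r$ whose facts for $F_1,\dots,F_h$ all lie in $r$. Every truth assignment arises from some repair.

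Since $K$ and all $Z_v$ are connected, every solution has the form $\theta_{a,\tau}$. Each $v\in S$ shares an atom with $K$, so $a$ satisfies $\tau$. Conversely, if $a_r$ satisfies $\tau$, then $\theta_{a_r,\tau}$ is a solution in $r$. Hence $r$ satisfies $q$ exactly when $a_r$ satisfies $\varphi$. ∎

**Theorem 4.4.**

1. *If $\mathcal Q$ is recursively enumerable and has unbounded conflict star size, then $\mathrm{CQA}(\mathcal Q)$ is coW[1]-hard.*
2. *If $\mathrm{css}(q)>1$ and $\varepsilon>0$, then $\mathrm{CQA}(\{q\})$ cannot be solved in time $O(\|\mathbf{db}\|^{\mathrm{css}(q)-\varepsilon})$ unless SETH fails.*

*Proof.* For (1), take an instance of $k$-Clique with $k\geq2$, padded to $2^\ell$ vertices. Encode a sequence of $k$ vertices by $k\ell$ Boolean variables. For each pair of positions and each pair of equal or non-adjacent vertices, form the term saying that these positions hold these vertices. The resulting DNF is a tautology exactly when there is no $k$-clique. Enumerate $\mathcal Q$ until a query with $\mathrm{css}(q)\ge k$ appears, and apply Lemma 4.3. This is an FPT-reduction.

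For (2), put $s=\mathrm{css}(q)$. Lemma 4.3 would decide DNF tautology in time $2^{n/s}+2^{(1-\varepsilon/s)n}$, up to a polynomial factor. ∎

## 5 Clusters and Solution-Conflict Hypergraphs

We turn to the matching upper bound. The following normalisation is proved in Appendix A.

**Lemma 5.1.** *An instance $(q,\mathbf{db})$ with $N$ facts can be transformed in polynomial time into an equivalent instance $(q^\circ,\mathbf{db}^\circ)$ with no empty keys and at most $N$ facts per atom. The transformation creates no strong cycle and does not increase the conflict star size. Evaluating $q^\circ$ on a consistent subset of $\mathbf{db}^\circ$ reduces in polynomial time to evaluating $q$ on a consistent subset of $\mathbf{db}$.*

Until Theorem 5.12, we assume that $q$ has no strong cycle and no empty key, and that each atom has at most $N$ facts. Closure is now reachability in the key graph.

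### 5.1 Clusters and zones

A *cluster* $M$ is a non-empty set consisting of all keyed atoms whose keys lie in one strongly connected component $C_M$ of the key graph. Put $A(M)=\bigcup_{F\in M}A(F)$. We say that $M$ *attacks* a cluster $M'\ne M$ if $A(M)$ meets an atom of $M'$. We associate two subqueries with $M$:
$$q_M=M\cup\{G\mid G\text{ meets }A(M)\},\qquad p_M=M\cup\{G\text{ keyed}\mid \mathrm{key}(G)\subseteq A(M)\cap\mathrm{cl}(C_M)\}.$$
Since $\partial A(F)\subseteq F^+$, we have
$$\mathrm{vars}(q_M)\setminus A(M)\subseteq\mathrm{cl}(C_M).\tag{1}$$

The *checks* of $M$ are the plain atoms of $q_M$ whose variables all lie in $\mathrm{cl}(C_M)$. The *zones of $M$* are the components of $\mathcal G-\mathrm{cl}(C_M)$ that intersect $A(M)$. A *zone* is either $V$ or a zone of some cluster.

**Lemma 5.2.** *The following hold for clusters $M$ and $M'$.*

1. *If $M$ attacks $M'$, then $C_{M'}\cup A(M')\subseteq A(M)$, and $M'$ does not attack $M$.*
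2. *If $M\neq M'$ and neither attacks the other, then no atom of $q_M$ meets $A(M')$.*
3. *Each zone of $M$ is contained in $A(M)$. If a zone $K$ meets an atom of $M'$, then $C_{M'}\cup A(M')\subseteq K$.*
4. *We have $A(M)\cap\mathrm{cl}(C_M)\subseteq\mathrm{vars}(p_M)$. The atoms of $p_M\setminus M$ can be ordered so that each key occurs in $M$ or in an earlier atom. Each atom of $q_M\setminus p_M$ is a check or meets exactly one zone of $M$.*

*Proof.* Arcs of atoms other than $F$ cannot leave $F^+$. This gives the following observation.

(†) A path that ends in $A(F)$ and uses no arc of $F$ lies entirely in $A(F)$.

(1) Suppose $F\in M$ attacks an atom of $M'$. By (†), $C_{M'}\subseteq A(F)$, so $F$ attacks every atom of $M'$. If some $F'\in M'$ attacked an atom of $M$, it would likewise attack $F$. The keys of $F$ and $F'$ lie in different strongly connected components, so this would be a strong cycle.

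Now let $F'\in M'$. Each variable of $F^+$ is reached from $\mathrm{key}(F)$ by a path inside $F^+$. This path avoids $F'$, because $\mathrm{key}(F')\subseteq A(F)$. As $F'$ does not attack $F$, (†) gives $A(F')\cap F^+=\emptyset$. Thus the connected set $A(F')\cup\mathrm{key}(F')$ avoids $F^+$ and intersects $A(F)$, so it lies in $A(F)$.

For (2) and (3) we use a consequence of (†).

(‡) If $M'$ does not attack $M$ and $C_{M'}$ is unreachable from $C_M$, then for each $F'\in M'$ the connected set $A(F')\cup\mathrm{key}(F')$ avoids $\mathrm{cl}(C_M)$.

(2) It suffices to exclude an atom meeting both $A(F)$ and $A(F')$, where $F\in M$ and $F'\in M'$. By symmetry, assume that $C_{M'}$ is unreachable from $C_M$. By (‡), $A(F')\cup\mathrm{key}(F')$ avoids $F^+$. Such an atom would put this set inside $A(F)$, and $M$ would attack $M'$.

(3) A zone of $M$ is connected and avoids $F^+$ for all $F\in M$, which proves the first claim. The second is trivial for $K=V$. If $K$ is a zone of $M$ and meets an atom of $M'$, then it contains the key of that atom, and hence $C_{M'}$. So $M$ attacks $M'$, and (1) and (‡) give $A(M')\subseteq K$.

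(4) Take a shortest path from $C_M$ to $v\in A(M)\cap\mathrm{cl}(C_M)$. Only its first arc can belong to $M$. By (†), all its vertices after the first lie in $A(M)$, so all its arcs belong to $p_M$. This proves the first two claims.

By Equation (1), an atom of $q_M$ with a variable outside $\mathrm{cl}(C_M)$ meets a zone of $M$, necessarily just one. Any other keyed atom of $q_M$ lies in $p_M$ by (†). ∎

By part (1), attack is a strict partial order on clusters. A cluster $M$ is *in* a zone $K$ if $C_M\subseteq K$. It is a *top cluster* of $K$ if, in addition, no cluster in $K$ attacks it.

### 5.2 Cells

A *group* is a non-empty set $D$ of keyed atoms that is strongly connected under the relation "$\mathrm{key}(G)\subseteq\mathrm{vars}(F)$". Single keyed atoms and clusters are groups.

Consider the solution-conflict hypergraph [13] of $D$. Its nodes are the $D$-facts, and its edges are the pairs of facts in one block and the sets of facts of $D$-solutions. We call its connected components *$D$-cells*. Each cell is a union of blocks. A solution of a query containing $D$ *passes through* the cell containing its $D$-facts.

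The next lemma is a version of [15, Lemma 4.6] for arbitrary groups.

**Lemma 5.3 (Isolation).** *If $\theta$ is a $D$-solution in a $D$-cell $B$, then $B$ has a repair whose only $D$-solution is $\theta$.*

*Proof.* We enlarge a consistent set $\rho$, initially the set of facts of $\theta$. The invariant is that $\theta$ is the only $D$-solution that uses a fact of $\rho$ and conflicts with none. This holds initially because $D$ is a group.

If $\rho$ does not yet meet all blocks of $B$, some $D$-solution $\eta$ uses both a block that it meets and a block that it does not. Add to $\rho$ the facts of $\eta$ in blocks of the second kind.

Suppose that $\mu$ uses a new fact and has no conflict with the enlarged set. Follow a sequence of atoms of $D$, each key occurring in the preceding atom, from that fact to the first atom on which $\eta$ uses a previously met block. Along this sequence $\mu$ must use the new facts of $\eta$, and at its end $\mu$ must use an old fact of $\rho$. Then $\mu=\theta$ by the invariant, although $\theta$ uses no new fact. So the invariant is preserved. ∎

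We also use the following consequence. Let $p$ consist of $M$ and an initial segment of the order in Lemma 5.2(4), and let $\mu$ be a $p$-solution through an $M$-cell $B$. Then the $p$-facts have a repair that *isolates* $\mu$, meaning that $\mu$ is its only $p$-solution through $B$. To obtain it, apply Lemma 5.3 to $B$ and select the remaining facts of $\mu$.

An $M$-cell $B$ is *sure for* an assignment $\theta$ on $V$ if every repair contains a $q_M$-solution that passes through $B$ and agrees with $\theta$ outside $A(M)$.

**Lemma 5.4 (Exchange).** *Let $M$ be a cluster and $B$ an $M$-cell of a database $d$. If $d$ is certain and $d\setminus B$ is not, then $B$ is sure for some solution in $d$ through $B$.*

*Proof.* Combine a falsifying repair of $d\setminus B$ with a repair of $B$ that has at most one $M$-solution. The resulting repair has a solution $\theta$ and satisfies the following condition.

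(∗) All solutions in the repair pass through $B$, agree with each other on $\mathrm{cl}(C_M)$, and agree with $\theta$ on $\mathrm{cl}(C_M)\setminus A(M)$.

Let $r^*$ be any repair. Choose a repair $r$ satisfying (∗) that maximises $|r\cap r^*|$, and let $\eta$ be a solution in $r$. By Equation (1), it suffices to show $\eta(G)\in r^*$ for every $G\in q_M$.

Suppose this fails for $G$, which is then keyed. Obtain $r'$ from $r$ by replacing $\eta(G)$ with the fact $g$ of $r^*$ in the same block. We show that $r'$ satisfies (∗), contradicting the choice of $r$.

Let $\mu$ be a solution in $r'$ that uses $g$. It agrees with $\eta$ on $\mathrm{key}(G)$, and hence on $G^+$. Define $\mu'$ as $\eta$ on $A(G)$ and as $\mu$ elsewhere. The atom $G$ and all atoms meeting $A(G)$ lie within $A(G)\cup G^+$, so $\mu'$ maps them as $\eta$ does. It maps the other atoms as $\mu$ does. Thus $\mu'$ is a solution in $r$. By (∗), $\mu$ agrees with $\eta$ on $\mathrm{cl}(C_M)\setminus A(G)$. Also $A(G)\subseteq A(M)$ by Lemma 5.2(1), so the last requirement of (∗) holds for $\mu$.

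If $G\notin M$, then $A(G)$ avoids $\mathrm{vars}(M)$ by Lemma 5.2(1). So all solutions in $r'$ agree with $\eta$ on $\mathrm{vars}(M)$, and (∗) follows.

If $G\in M$, then all solutions in $r$ use $\eta(G)$, so all solutions in $r'$ use $g$. They pass through $B$ and agree on $\mathrm{key}(G)$, and again (∗) follows. ∎

### 5.3 Clean databases

A cell may contain exponentially many solutions. The following condition lets us search them by local propagation.

Let $p$ be a set of keyed atoms. A set $t$ of $p$-facts is *closed* for $p$ if, whenever $f\in t$ assigns a value to the key of some $G\in p$, the set $t$ contains a $G$-fact with this key value. A *trap* for $p$ is a closed set containing a fact of every atom of $p$. A database is *tight* for $p$ if each trap in it contains a $p$-solution.

Tightness is inherited by subsets. Under tightness, a set of facts contains a $p$-solution exactly when its largest closed subset is a trap. Repeated deletion tests this in polynomial time. By fixing variables one at a time, we can then list the distinct restrictions of $p$-solutions to any set of variables with polynomial delay, each with a witnessing $p$-solution. In particular, the cells of a group are computable in polynomial time when the database is tight for it.

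**Definition 5.5 (Clean database).** A database is *clean* if the following hold.

- (C1) The facts of keyed atoms are closed for the set of all keyed atoms, and each fact of a cluster $M$ belongs to an $M$-solution.
- (C2) The database is tight for $M$ and for $p_M$, for every cluster $M$.
- (C3) Any two $p_M$-solutions through the same $M$-cell agree outside $A(M)$.

The proof of the next lemma, which deals with all cycles of the key graph, is given in Appendix B.

**Lemma 5.6 (Cleaning).** *In time polynomial in $\|q\|+\|\mathbf{db}\|$, one can compute a clean subset of $\mathbf{db}$ that is certain if and only if $\mathbf{db}$ is.*

From now on $\mathbf{db}$ is clean. No atom of $p_M\setminus M$ meets $C_M$. Hence, by (C1), any trap for $M$ together with the $(p_M\setminus M)$-facts of any repair is a trap for $p_M$. Both a repair of an $M$-cell and the set of facts of an $M$-solution are traps for $M$. Thus (C2) gives a further property.

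- (C4) Every repair contains a $p_M$-solution through each $M$-cell, and every $M$-solution extends to a $p_M$-solution.

We can now connect clean databases with the robust closure.

**Lemma 5.7.** *Let $\theta,\theta'$ be solutions in $\mathbf{db}$, and let $\Delta$ be the set of variables on which they differ.*

1. *Suppose they pass through the same $M$-cell. Then $C_M\cap\Delta\subseteq A(M)$. If a path starts in $C_M$ and all its later vertices lie in $\Delta$, then those vertices lie in $A(M)$ and all its arcs belong to $p_M$.*
2. *If they agree on $X$, then they agree on $\mathrm{rcl}(X)$.*

*Proof.* By (C3), $\mathrm{vars}(p_M)\cap\Delta\subseteq A(M)$ in the situation of (1). Part (1) follows by induction along the path.

For (2), suppose $v\in\Delta\cap\mathrm{rcl}(X)$. Take a path from $X$ to $v$, and let $P$ be its suffix starting at its last vertex outside $\Delta$. Let $G$ label the first arc of $P$. There is also a path from $X$ to $v$ avoiding $G$. Define its suffix $P'$ in the same way, with first label $G'\ne G$. Let $M$ and $M'$ be the clusters of $G$ and $G'$. The two solutions agree on both keys, so they share their $M$-cell and their $M'$-cell.

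Suppose first that $M\neq M'$. Let $w$ be the first vertex of $P'$ in $C_M\cup\{v\}$. It is not the initial vertex, so $w\in\Delta$. Part (1), applied to $P$ if $w=v$, gives $w\in A(M)$. The part of $P'$ up to $w$ uses no arc of $M$, so $\mathrm{key}(G')\subseteq A(M)$ by (†). Thus $M$ attacks $M'$. By symmetry $M'$ attacks $M$, contradicting Lemma 5.2(1).

Suppose next that $M=M'$. Take the $p_M$-facts of $\theta$ and $\theta'$, and remove $\theta'(G)$ and $\theta(G')$. Each removed fact leaves behind a different fact with the same key, so the remaining set is a trap for $p_M$. By (C2), it contains a $p_M$-solution $\mu$.

By (1), both paths use only arcs of $p_M$. Now $\mu(G)=\theta(G)$, and $\theta,\theta'$ differ at every later vertex of $P$. Hence $\mu$ must use the facts of $\theta$ all along $P$, and $\mu(v)=\theta(v)$. Following $P'$ gives $\mu(v)=\theta'(v)$, a contradiction. ∎

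**Corollary 5.8.** *For each zone $K$, the solutions in $\mathbf{db}$ have at most $N^{\mathrm{css}(q)+1}$ restrictions to $\partial K$.*

*Proof.* The case $K=V$ is trivial. Otherwise $K$ is a zone of some $M$, and $(\{x\},K)$ is a pocket for $x\in C_M$. Fix one of the at most $N$ values of $x$. By Lemma 5.7(2), the solutions with this value agree on $\mathrm{rcl}(\{x\})$ and have at most $N$ restrictions to each set $\mathrm{rcl}(\{x\}\cup\mathrm{vars}(G))$. Now apply Proposition 2.3. ∎

### 5.4 The algorithm

A zone $K$ is *certain at* an assignment $\theta$ if every repair contains a solution of the atoms meeting $K$ that agrees with $\theta$ outside $K$. This depends only on $\theta|_{\partial K}$. For $K=V$, it means that $\mathbf{db}$ is certain. We express certain zones and sure cells in terms of each other.

**Lemma 5.9.** *Let $M$ be a top cluster of $K$. Two solutions that agree outside $K$ and pass through the same $M$-cell agree on $\mathrm{vars}(q_M)\setminus A(M)$. In particular, the cell is sure for both or for neither.*

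*Proof.* Let $\Delta\subseteq K$ be the set on which they differ, and suppose $v\in\Delta\cap\mathrm{vars}(q_M)\setminus A(M)$. By Equation (1), there is a path from $C_M$ to $v$. By Lemma 5.7(1), it is not contained in $\Delta$.

Let $M'$ be the cluster labelling the arc that leaves the last vertex of the path outside $\Delta$. The solutions share their $M'$-cell, so $v\in A(M')$ by Lemma 5.7(1). By Lemma 5.2(3), $M'$ is in $K$. Hence $v\in A(M'')$ for some top cluster $M''$ of $K$, and $M''\ne M$. This contradicts Lemma 5.2(2). ∎

For a solution $\theta$ and a zone $K$, let $\mathbf{db}[K,\theta]$ consist of the following facts:

- the fact $\theta(G)$, for each atom $G$ not meeting $K$;
- the facts of plain atoms meeting $K$ that agree with $\theta$ outside $K$;
- for each cluster $M$ in $K$, the $M$-cells whose $M$-solutions agree with $\theta$ outside $K$.

The last item is unambiguous: by (C3) and (C4), all $M$-solutions of a cell agree outside $A(M)\subseteq K$. The solutions in $\mathbf{db}[K,\theta]$ are exactly those in $\mathbf{db}$ that agree with $\theta$ outside $K$. For atoms meeting $K$, we have retained whole blocks. Therefore $K$ is certain at $\theta$ if and only if $\mathbf{db}[K,\theta]$ is certain.

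**Lemma 5.10.** *Let $\theta$ be a solution and $r$ any repair of $\mathbf{db}[K,\theta]$. Then $K$ is certain at $\theta$ if and only if $r$ contains a solution $\eta$ such that, for every top cluster $M$ of $K$, the $M$-cell of $\eta$ is sure for $\eta$.*

*Proof.* "⇒": Delete cells of top clusters from $\mathbf{db}[K,\theta]$ for as long as certainty is preserved, and call the result $d$. The repair $r\cap d$ of $d$ contains a solution $\eta$. Let $B$ be its cell for a top cluster $M$. By Lemma 5.4, $B$ is sure in $d$ for some solution through $B$. Every atom of $q_M$ meets $K$, so its blocks in $d$ are blocks of $\mathbf{db}$. Thus $B$ is sure for that solution in $\mathbf{db}$ too. By Lemma 5.9, it is sure for $\eta$.

"⇐": Fix a repair of $\mathbf{db}$. For each top cluster $M$, choose in it a $q_M$-solution $\mu_M$ that agrees with $\eta$ outside $A(M)$. Define an assignment as $\mu_M$ on each $A(M)$ and as $\eta$ elsewhere. By Lemma 5.2(2), it is well defined and satisfies each of these $q_M$ in the repair.

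Every keyed atom meeting $K$ belongs to one of these subqueries. The remaining atoms meeting $K$ are plain and are mapped as by $\eta$, so their facts lie in every repair. Finally, the assignment agrees with $\theta$ outside $K$. ∎

Write $\eta[\mu]$ for the assignment obtained by overwriting $\eta$ with $\mu$.

**Lemma 5.11.** *Let $\eta$ be a solution through an $M$-cell $B$. Then $B$ is sure for $\eta$ if and only if, for every $p_M$-solution $\mu$ through $B$,*

1. *$\eta[\mu]$ satisfies all checks of $M$, and*
2. *every zone of $M$ is certain at $\eta[\mu]$.*

*Proof.* By (C3), $\eta[\mu]$ agrees with $\eta$ outside $A(M)$.

"⇐": By (C4), each repair contains some such $\mu$. Combine $\eta[\mu]$ with the solutions for the zones provided by (2). By Lemma 5.2(3) and (4), this gives the required $q_M$-solution.

"⇒": Given $\mu$ and a repair $r$, replace the $p_M$-facts of $r$ by a repair isolating $\mu$. Sureness provides a $q_M$-solution that extends $\mu$ and agrees with $\eta$ outside $A(M)$. By Lemma 5.2(4), it agrees with $\eta[\mu]$ on $\mathrm{cl}(C_M)$. This proves (1). Its facts for atoms meeting a zone of $M$ lie in $r$, which proves (2). ∎

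Algorithm 1 implements these two lemmas. It uses one fixed repair $r_0$ of $\mathbf{db}$.

> **Algorithm 1**
>
> **Zone**$(K,\theta)$, where $\theta$ is a solution. Results are stored under the index $(K,\theta|_{\partial K})$ and reused.
>
> 1. Let $r$ be a repair of $\mathbf{db}[K,\theta]$.
> 2. Find a solution $\eta$ in $r$. If there is none, return false.
> 3. If **Sure**$(M,\eta)$ holds for all top clusters $M$ of $K$, return true.
> 4. Otherwise, choose a failing $M$, remove the $M$-cell of $\eta$ from $r$, and go to step 2.
>
> **Sure**$(M,\eta)$, where $B$ denotes the $M$-cell of $\eta$.
>
> 1. If $\eta[\mu]$ violates a check for some $p_M$-solution $\mu$ through $B$, return false.
> 2. For each zone $K'$ of $M$, list the distinct restrictions to $\partial K'$ of the $p_M$-solutions through $B$. For each restriction, with witness $\mu$:
>    - Find a solution $\theta'$ that agrees with $\eta[\mu]$ outside the zones of $M$ and maps all atoms meeting these zones into $r_0$.
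>    - If there is none, or if **Zone**$(K',\theta')$ is false, return false.
> 3. Return true.

We arrive at the main result of this section.

**Theorem 5.12.** *There is an algorithm that, given a self-join-free query $q$ with simple keys and no strong cycle, and a database $\mathbf{db}$ with $N\geq1$ facts, decides certainty in time*
$$N^{\mathrm{css}(q)}\cdot(\|q\|+\|\mathbf{db}\|)^{O(1)},$$
*using an oracle that evaluates $q$ on consistent subsets of $\mathbf{db}$.*

*Proof.* Apply Lemmas 5.1 and 5.6. If $r_0$ has no solution, reject. Otherwise, take a solution $\theta$ and return **Zone**$(V,\theta)$.

*Correctness.* The zones of a cluster in $K$ are proper subsets of $K$, so we may use induction on $|K|$. By Lemma 5.9, step 4 of **Zone** never destroys a solution satisfying the condition of Lemma 5.10. Hence **Zone** is correct whenever its calls to **Sure** are.

Once step 1 of **Sure** has been passed, $\eta[\mu]$ satisfies every atom that meets no zone of $M$. If $\theta'$ does not exist, then $r_0$ therefore shows that some zone of $M$ is not certain at $\eta[\mu]$. If it exists, it agrees with $\eta[\mu]$ on $\partial K'$. Thus **Sure** is correct by Lemma 5.11.

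*Oracle calls.* The search for $\eta$ takes place in a consistent subset of $\mathbf{db}$. So does the search for $\theta'$: use the facts of $r_0$ that agree with $\eta[\mu]$ outside the zones for atoms meeting a zone of $M$, and the single fact $\eta[\mu](G)$ for every other atom $G$. A decision oracle finds a solution with polynomially many calls, by deleting facts one at a time.

*Running time.* Let $T$ denote a bound of the form claimed in the theorem. Every call to **Zone** has a solution as its argument. By Corollary 5.8, its body is executed at most $T$ times. Each execution makes polynomially many calls to **Sure**.

Step 1 of **Sure** takes polynomial time. For each check $G$, list the restrictions of $p_M$-solutions through $B$ to $\mathrm{vars}(G)$. They yield distinct $G$-facts, so the list ends or a violation appears within $N+1$ outputs.

For step 2, keep one enumerator for each combination of $M$, $B$, $K'$ and the restriction of $\eta$ to $\partial K'\setminus\mathrm{vars}(p_M)$. Advance it only after $K'$ has been found certain at its current output, and resume it from that position in later calls. Each advance belongs to a distinct combination of $M$, $B$, $K'$ and a restriction of a solution to $\partial K'$. By Corollary 5.8, there are at most $T$ advances in total. A call to **Sure** performs at most one further iteration per zone. Every iteration takes polynomial time apart from its recursive call, and the bound follows. ∎

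## 6 Closure Hypergraphs and the Dichotomy

Proposition 2.1 and Theorems 4.4 and 5.12 combine into our main theorem.

**Theorem 6.1.** *Let $\mathcal Q$ be a recursively enumerable class of Boolean self-join-free conjunctive queries with simple keys.*

1. *If $\mathcal Q$ has no strong cycles and bounded conflict star size, then $\mathrm{CQA}(\mathcal Q)$ and $\mathrm{Eval}(\mathcal Q)$ are equivalent under polynomial-time Turing reductions that preserve the query.*
2. *Otherwise, $\mathrm{CQA}(\mathcal Q)$ is coW[1]-hard.*

It remains to classify $\mathrm{Eval}(\mathcal Q)$. For this we use the familiar extension of atoms along functional dependencies [1, 4]. The *closure hypergraph* $H_q$ has vertex set $V\setminus\mathrm{cl}(\emptyset)$. Its edges are the non-empty sets $e_F=\mathrm{cl}(\mathrm{vars}(F))\setminus\mathrm{cl}(\emptyset)$, for $F\in q$.

**Lemma 6.2.** *Given $q$, evaluation of $q$ on consistent databases and $\mathrm{CSP}(\{H_q\})$ reduce to each other in time polynomial in $\|q\|$ and the instance size.*

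*Proof.* In a consistent database, an $F$-fact has at most one extension to $\mathrm{cl}(\mathrm{vars}(F))$ that satisfies all atoms within this set. It can be computed by following keys, and all such extensions agree on $\mathrm{cl}(\emptyset)$. Reject if some atom has no extendable fact. Otherwise, the restrictions of the extensions to the sets $e_F$ form an equivalent CSP instance.

Conversely, for each tuple $t$ in the relation on $e_F$, create the $F$-fact that maps each variable $y$ to the restriction of $t$ to $\mathrm{cl}(\{y\})\setminus\mathrm{cl}(\emptyset)$. If $e_F$ is empty, use the empty tuple. Because keys are simple, the database is consistent, and each fact determines its tuple $t$.

A satisfying CSP assignment clearly gives a solution. For the other direction, let $v$ be a vertex of $H_q$. The variables $y$ with $v\in\mathrm{cl}(\{y\})$ form a connected set, so a solution gives all of them the same $v$-coordinate. These coordinates satisfy the CSP instance. ∎

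**Theorem 6.3.** *Assume ETH, and let $\mathcal Q$ be as in Theorem 6.1. Then $\mathrm{CQA}(\mathcal Q)$ is in FPT if and only if*

1. *no query in $\mathcal Q$ has a strong cycle,*
2. *$\mathcal Q$ has bounded conflict star size, and*
3. *the closure hypergraphs of $\mathcal Q$ have bounded submodular width.*

*The three conditions are sufficient even without ETH.*

*Proof.* By Lemma 6.2, $\mathrm{Eval}(\mathcal Q)$ is FPT-equivalent to $\mathrm{CSP}(\{H_q\mid q\in\mathcal Q\})$. In the reduction from CSP, a query with the given hypergraph is found by enumerating $\mathcal Q$. Now apply Proposition 2.2 and Theorem 6.1. ∎

Because Theorem 6.1 uses polynomial-time reductions, it also yields a classification of combined complexity.

**Corollary 6.4.** *Let $\mathcal Q$ be as in Theorem 6.1, with $\mathrm{Eval}(\mathcal Q)$ in P. This holds, for example, if the queries are acyclic, have bounded treewidth, or have closure hypergraphs of bounded fractional hypertree width. Then $\mathrm{CQA}(\mathcal Q)$ is in P if $\mathcal Q$ has no strong cycles and bounded conflict star size, and is coW[1]-hard otherwise.*

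Finally, we recover the main theorem of [14] and extend it to cyclic attack graphs.

**Corollary 6.5.** *Fix $c$. Suppose that every $q\in\mathcal Q$ has no strong cycle, satisfies $|\mathrm{key}(F)|\le1$ for all atoms $F$, and has a set $Y$ of at most $c$ variables with $\mathrm{cl}(Y)=V$. Then $\mathrm{CQA}(\mathcal Q)$ is in P.*

*Proof.* Trying all values for $Y$ puts $\mathrm{Eval}(\mathcal Q)$ in P. By Theorem 5.12, it suffices to show $\mathrm{css}(q)\le c$.

Let $(X,K)$ be a pocket and $v\in\partial K$. Some atom contains $v$ and meets $K$. Its key lies in $K$ and is reached from some $y\in Y$ by a path inside $K$. So $v$ can be derived from $y$ using only atoms that meet $K$. It can also be derived from $X$ using only atoms that do not. Hence $v\in\mathrm{rcl}(X\cup\{y\})$. Giving weight $1$ to one atom containing each $y\in Y$ proves the bound. ∎

## 7 Conclusion

For self-join-free queries with simple keys, inconsistency adds only two sources of intractability to ordinary evaluation: strong attack cycles and large conflict stars. The first is visible in a single query, while the second appears only when the query varies. Under SETH, the exponent in our reduction to evaluation is optimal up to an absolute additive constant. We have not tried to minimise this constant, and doing so would be the first step towards an implementation.

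The restriction on keys cannot simply be dropped. With binary keys, Hannula [14, Theorem 5] proves coNP-hardness for queries with acyclic attack graphs and $\mathrm{cl}(\emptyset)=V$. Such queries have no pockets and are easy to evaluate on consistent databases, so composite keys require a further measure. Classifying the counting problem of [13] over classes of queries is another natural next step.

## References

1. I. Adler. Tree-width and functional dependencies in databases. PODS 2008.
2. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.
3. A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42(4), 2013.
4. N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. ICDT 2018.
5. K. Chen, N. Wein, Y. Zhang. A polynomial-time algorithm for the next-to-shortest path problem on positively weighted directed graphs. arXiv:2511.04345, 2025.
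6. A. Durand, S. Mengel. Structural tractability of counting of solutions to conjunctive queries. ICDT 2013.
7. Z. Fan, P. Koutris, X. Ouyang, J. Wijsen. LinCQA: Faster consistent query answering with linear time guarantees. arXiv:2208.12339, 2022.
8. D. Figueira, A. Padmanabha, L. Segoufin, C. Sirangelo. A simple algorithm for consistent query answering under primary keys. ICDT 2023.
9. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
10. H. N. Gabow, S. Nie. Finding a long directed cycle. *ACM Trans. Algorithms* 4(1), 2008.
11. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.
12. M. Grohe, D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11(1), 2014.
13. T. Hankala, M. Hannula, Y. Mahmood, A. Meier. Parameterised complexity of consistent query answering via graph representations. arXiv:2412.08324, 2024.
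14. M. Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.
15. P. Koutris, D. Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. ICDT 2014. Numbering follows arXiv:1212.6636.
16. P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42(2), 2017.
17. P. Koutris, J. Wijsen. Consistent query answering for primary keys in logspace. ICDT 2019.
18. D. Marx. Approximating fractional hypertree width. *ACM Trans. Algorithms* 6(2), 2010.
19. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60(6), 2013.
20. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.
21. J. Wijsen. Certain conjunctive query answering in first-order logic. *ACM Trans. Database Syst.* 37(2), 2012.

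## A Removing Empty Keys

*Proof of Lemma 5.1.* Add a fresh variable $o$, and make it the key of every atom whose key is empty. For each $y\in V$, add two atoms $E_y(\underline y,o)$ and $E'_y(\underline y,o)$. Give $o$ the single value $*$. Fill both new relations for $y$ with the pairs $(a,*)$, where $a$ ranges over the values of $y$ in $\mathbf{db}$. Repairs and solutions of the two instances correspond, and each atom has at most $N$ facts.

Let $X$ be a non-empty set of variables of $q^\circ$. Even after one atom is removed, $X$ derives $o$, and the formerly empty keys become available. Hence the closure and the robust closure of $X$ in $q^\circ$ are those of $X\setminus\{o\}$ in $q$, with $o$ added. Similarly, $F^+$ gains only $o$ for each old atom $F$.

Attacks between old atoms are therefore unchanged, as is their strength, and the new atoms attack nothing. Each pocket $(X,K)$ of $q^\circ$ with $X\ne\emptyset$ gives a pocket $(X\setminus\{o\},K)$ of $q$ with the same variables to be covered. Any feasible weighting for $q$ remains feasible for $q^\circ$. The pocket with $X=\emptyset$ has empty boundary. Thus $\mathrm{css}(q^\circ)\le\mathrm{css}(q)$.

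To evaluate $q^\circ$ on a consistent subset, first discard each old fact that gives some variable $y$ a value missing from $E_y$ or $E'_y$. Then drop $o$ and the new relations, and evaluate $q$. ∎

## B Cleaning

*Proof of Lemma 5.6.* We only delete unions of blocks. Such a deletion cannot make a non-certain database certain. We call it *safe* if it also keeps a certain database certain. For example, it is safe to delete a block containing a fact that lies in no solution, since a repair may select that fact.

**Step 1: tightness for clusters.** We maintain a partition of each cluster into groups for which the database is tight, starting with singletons.

To *purify* the database, repeatedly delete the block of any fact $f$ such that either

- $f$ assigns to the key of a keyed atom a value for which that atom has no block, or
- $f$ belongs to a current group $D$ but to no $D$-solution.

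This is safe and takes polynomial time. Afterwards, if a set $t$ is closed for $D$ and intersects a $D$-cell $B$, then $t\cap B$ is a trap for $D$. Indeed, each fact of $B$ lies in a $D$-solution, so the blocks it requires belong to $B$. Since $D$ is a group, a non-empty closed set contains facts of all its atoms.

Suppose a cluster still has several groups. Since the cluster is itself a group, there are distinct groups $D_1,\dots,D_k$ in it, with $k\ge2$, and atoms $G_i\in D_i$ such that $\mathrm{key}(G_{i+1})\subseteq\mathrm{vars}(D_i)$. Indices are taken modulo $k$. The union $D$ of these groups is a group, and we make the database tight for it.

Purify, and form a digraph $\Gamma$ whose vertices are the cells of $D_1,\dots,D_k$. A $D_i$-solution $\theta$ *realises* an arc from its cell to the cell containing the $G_{i+1}$-block whose key value is given by $\theta$. Tightness lets us compute $\Gamma$ in polynomial time. Every cycle of $\Gamma$ has length divisible by $k$.

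Call a simple cycle $B_1,\dots,B_\ell$ *bad* if its arcs have realisers $\theta_1,\dots,\theta_\ell$ with no common extension. Every simple cycle with $\ell>k$ is bad, because it visits two different cells of one group.

Deleting the cells of a bad cycle is safe. To see this, use Lemma 5.3 to repair each $B_j$ so that $\theta_j$ is its only solution for the corresponding group, and add any repair of the other blocks. A solution of $q$ that uses a fact of $B_j$ must extend $\theta_j$, and so must use a fact of the next cell on the cycle. It would then extend all the $\theta_j$, which is impossible.

Bad cycles can be found in polynomial time, in two cases.

- *Length greater than $k$.* For each arc $(B,B')$, find a shortest path from $B'$ to $B$ and, using Proposition 2.4, a simple path that is not shortest, if these exist. All such paths have length at least $k-1$. So the arc lies on a simple cycle longer than $k$ exactly when one of the paths found is longer than $k-1$.
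- *Length $k$.* Consider each pair of distinct arcs on a common $k$-cycle, which is a reachability test along the layers, and each variable $w$ shared by their groups. Use tightness to compute the values of $w$ among the realisers of each arc. A bad $k$-cycle exists exactly when two different values can be chosen in one of these cases.

Alternate deletion of bad cycles and purification until neither applies. Now let $t$ be a trap for $D$. Its intersection with any cell of $\Gamma$ that it meets is a trap for the corresponding $D_i$, and so contains a $D_i$-solution. Choose one for each such cell. As $t$ is closed for $D$, the arc realised by this solution leads to another cell that $t$ meets. Following these arcs yields a simple cycle. It is not bad, so the chosen solutions combine into a $D$-solution in $t$.

The database is thus tight for $D$, and we merge $D_1,\dots,D_k$. After fewer than $|q|$ merges, it is tight for every cluster.

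**Step 2: tightness for $p_M$.** For each cluster $M$, add the atoms of $p_M\setminus M$ in the order of Lemma 5.2(4). Suppose the database is tight for the current set $p$, and let $G$ be the next atom.

Search for a $p$-solution $\mu$ and a $G$-fact $g$ that agree on $\mathrm{key}(G)$ but differ on another shared variable. This takes polynomial time, by trying each $g$, each variable and each value. If such a pair exists, delete the $M$-cell $B$ of $\mu$. A repair that isolates $\mu$ and contains $g$ has no $(p\cup\{G\})$-solution through $B$. So $B$ is sure for no assignment, and the deletion is safe by Lemma 5.4.

When no such pair remains, consider a trap for $p\cup\{G\}$. It contains a $p$-solution $\mu$ and a $G$-fact agreeing with $\mu$ on $\mathrm{key}(G)$. These agree on all shared variables, so they form a $(p\cup\{G\})$-solution. Continuing in this way establishes (C2).

**Step 3: agreement outside $A(M)$.** Delete an $M$-cell $B$ whenever two $p_M$-solutions through it differ outside $A(M)$. Tightness makes this a polynomial-time test. Each of the two solutions is isolated by some repair, so $B$ is sure for no assignment. Again Lemma 5.4 shows that the deletion is safe. Repeating this establishes (C3).

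Finally, purify once more to obtain (C1). Deleting facts preserves tightness and can only split cells, so (C2) and (C3) remain true. Every deletion removes at least one fact, and hence the total running time is polynomial. ∎

Proposition 2.4 is needed only to make this procedure polynomial in $\|q\|$. Since $k\le|q|$, the fixed-parameter algorithm for long directed cycles of Gabow and Nie [10] already suffices for Theorem 6.3.
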